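# Decoding Multi-Join Sketches from Their Local Moments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The multi-join sketch of Dobra, Garofalakis, Gehrke and Rastogi keeps one counter per relation, multiplies the counters, and averages over independent copies. This estimator needs a number of copies exponential in the number $n$ of joins, and later work avoids that cost by building different sketches. We ask how many copies the original sketch needs if it may be decoded in any way.

Fix the accuracy, a bound on the number of joins per relation, and a bound on the ratio of the product of the self-join sizes to the squared answer. For acyclic COUNT queries whose result is well spread over the join values, we show that $O(n)$ copies with eight-wise independent signs suffice. The proof shows that the answer is approximately determined by the self-join sizes of partial joins whose size does not depend on $n$. These can be read from correlations among nearby squared counters.

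We also prove lower bounds against all decoders, for fully independent signs. Linearly many copies are necessary, and exponentially many become necessary if either the spread condition or the bound on joins per relation is dropped. A change in the distribution of the signs extends the $O(n)$ bound to cyclic queries and to results that are not spread.

## 1. INTRODUCTION

A stream algorithm consists of a synopsis, which is maintained as tuples arrive, and a decoder, which turns the synopsis into an answer. When the algorithm is inaccurate, it matters which part is responsible. A decoder can be replaced after the stream has passed, but information missing from the synopsis cannot be recovered.

For queries with many joins, the classical algorithm is that of Dobra et al. [5]. Its variance grows exponentially with the number of joins, which led its authors to partition the attribute domains using prior statistics. In this paper we ask whether the exponential cost belongs to the synopsis or only to its decoder.

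**Prior Work.** The sketch of [5] extends those of Alon et al. [3, 4] for self-joins and binary joins. Heddes et al. [7] reduced its update time but retained the exponential variance. The best published bounds we know are in [8]. With the other parameters fixed, that paper lists $O(3^n)$ counters per relation for the sketches of [5, 7], proves an exponential variance lower bound for the estimator of [7], and obtains $O(3^n)$ for cyclic queries. For acyclic queries it obtains $O(n)$ from a different synopsis, based on the recursive sketches of Ahle et al. [2]. Another option is a multi-dimensional array of counters [9]. With order $n$ buckets per attribute, this takes order $n^\Delta$ counters for a relation with $\Delta$ join attributes.

Improved decoders for a fixed synopsis are known for random projections [10] and Count-Min [14]. We know of no such study for multi-join sketches. Meyer, Swartworth and Woodruff [11] prove exponential lower bounds for product-structured measurements of one high-order tensor, and show that small alphabets can be much worse than Gaussian entries. Two of our lower bounds use related phenomena.

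Our main tool is a form of cluster expansion. Midha and Zhang [12] expand tensor networks around a belief-propagation fixed point, assuming that loop corrections decay. Our expansion starts from the cross product of the relations, and its convergence follows from the kind of lower bound on the answer already assumed in [5].

**Our Contributions.** Let $\Delta$ bound the number of joins per relation. Let $\kappa$ bound the product of the self-join sizes divided by the squared answer, and let $\epsilon$ be the relative error.

- **A LOCALITY THEOREM FOR JOIN SIZES.** On any simple join graph, the squared answer is within relative error $\epsilon$ of a fixed linear combination of self-join sizes of partial joins. Each partial join uses $O(\Delta^2\log 2\kappa+\Delta\log(1/\epsilon))$ predicates (Theorem 3.1).

- **A DECODER FOR THE ORIGINAL SKETCH.** For fixed $\Delta$ and $\kappa$, we need only $n\,\epsilon^{-2-o(1)}$ copies with eight-wise independent signs. This holds for acyclic joins that are $(n/\epsilon)$-spread, in the sense that [5] defines for a single join (Theorem 4.1). With modified signs, the same bound holds on every simple join graph without the spread condition (Theorem 4.2).

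- **LOWER BOUNDS FOR ALL DECODERS.** With fully independent $\pm1$ signs, every decoder needs $\Omega(n/\epsilon^2)$ copies on spread joins. It needs $2^{\Omega(\Delta)}$ copies on stars, and $2^{\Omega(n)}$ copies on some trees of degree three without the spread condition (Theorem 5.1). The sign of a SUM can require $2^{\Omega(\sqrt n)}$ copies on instances where its magnitude requires $O(n)$ (Theorem 5.2).

These results concern the information in the synopsis. Our constants are large, and for acyclic queries the redesigned sketch of [8] depends better on $\Delta$, $\kappa$ and $\epsilon$.

## 2. QUERIES, SKETCHES AND DECODERS

### 2.1 The Query Model

The join graph $G=(V,E)$ has a vertex for each relation and an edge for each of the $n$ equi-join predicates. We assume that $G$ is connected and simple, with degrees at most $\Delta$, where $\Delta\ge2$. As in [5], an attribute used in several predicates is replicated.

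Relation $v$ is a frequency array $f_v\ge0$ with one index for each edge at $v$. Its self-join size is $\mathrm{SJ}_v=\|f_v\|^2$, where $\|\cdot\|$ is the Euclidean norm of the entries. The answer to the COUNT query is
$$Q=\sum_x w(x),\qquad w(x)=\prod_v f_v(x|_v),$$
where $x$ assigns a value to every edge. A SUM query has the same form, with one array holding sums in place of counts.

We assume throughout that $Q\neq0$ and that we are given $\kappa\geq1$ with
$$\prod_v \mathrm{SJ}_v\le\kappa Q^2. \tag{1}$$
The space bound of [5, Theorem 3.1] is proportional to this same parameter.

A join is **$\gamma$-spread** if, for every edge $e$ and value $i$, the assignments with $x_e=i$ contribute at most $Q/(1+\gamma)$. For $n=1$ this is the condition of [5, Section 4.2.1]. It constrains only the join result, so the relations themselves may be skewed.

We use one standard inequality, a case of Finner's [6]. *If every summation index occurs in exactly two of the arrays $g_1,\dots,g_k$, then*
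$$\sum\prod_l|g_l|\le\prod_l\|g_l\|. \tag{2}$$
It follows by merging two arrays at a time and applying Cauchy–Schwarz. It also holds for expectations and $L^2$ norms, when each of a set of independent variables occurs in at most two of the functions.

### 2.2 The Sketch

One **copy** of the sketch draws, independently for each edge $e$, a family of uniform signs $\xi_{e,i}\in\{-1,+1\}$. It stores the counters
$$X_v=\sum_x f_v(x)\prod_{e\ni v}\xi_{e,x_e}\qquad(v\in V).$$
Any four-wise independent families are allowed in [5]. Our upper bounds use eight-wise independent ones, which still have seeds of logarithmic length. A **decoder** is any procedure that estimates $Q$ from the counters and signs of $s$ independent copies. The decoder of [5] takes a median of averages of $\prod_vX_v$.

Let $S_h$ denote a sum of $h$ independent signs, with $h$ even. Its largest atom is $p_h\le\sqrt{2/(\pi h)}$, and $\mathbb E|S_h|=hp_h$. Its distribution is unimodal. Hence, for even $a$,
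$$\mathbb E|S_h|\le\sqrt{2h/\pi},\qquad \mathrm{TV}(S_h,\,S_h+a)\le\frac{|a|}{2\sqrt h}, \tag{3}$$
where TV is total variation distance.

**Example 1:** Let every domain have $h$ values, let every array be all ones, and let the signs be fully independent. Then $Q=h^n$ and $\kappa=1$, and the join is $(h-1)$-spread. The product of the counters is $\prod_eY_e^2$, where the $Y_e$ are independent copies of $S_h$. By (3) and Markov's inequality for its square root, this product reaches $Q/2$ with probability at most $\sqrt2\,(2/\pi)^{n/2}$. So a median of averages needs exponentially many copies even on this instance.

## 3. EXPRESSING A JOIN THROUGH SMALL PARTIAL JOINS

In this section $G$ may have cycles. For the analysis here and in Section 4, we scale each array so that $\mathrm{SJ}_v=1$. Condition (1) then reads $Q^2\ge1/\kappa$.

### 3.1 Doubled Sums

Take two replicas of every array. An edge $e=uv$ now carries four indices: $i,i'$ for the replicas of $f_u$, and $j,j'$ for those of $f_v$. A **kernel** is a function of these four indices. We need the kernels
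$$I=[i=i'][j=j'],\qquad P=[i=j][i'=j'],\qquad D=[i=i'=j=j'],$$
and $J=P-\lambda D$, where $\lambda\in\{0,1\}$ is fixed.

Given kernels $K_e$ for $e\in F$, put $I$ on all other edges. Let $\langle\prod_{e\in F}K_e\rangle$ be the sum, over all indices, of the product of all replicas and all kernels. This bracket is linear in each kernel. Since $I$ separates the two ends of an edge, the bracket is multiplicative over vertex-disjoint sets of edges. The empty bracket is 1. Define
$$W(F)=\Big\langle\prod_{e\in F}J_e\Big\rangle .$$

For $\lambda=0$, apply only the predicates in $F$ to the cross product of the relations. Then $W(F)$ is the self-join size of this **partial join** on the attributes of the unused predicates. In particular, $W(E)=Q^2$.

For $\lambda=1$, $W(E)$ is the sum of $w(x)w(y)$ over the pairs $x,y$ that differ on every edge. If the join is $\gamma$-spread, the pairs that agree on a given edge contribute at most $Q^2/(1+\gamma)$. Therefore
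$$\Big(1-\frac n{1+\gamma}\Big)Q^2\le W(E)\le Q^2. \tag{4}$$

Now sum out only the four indices of one edge $e=uv$, using the kernel $K_e$ and the replicas of $f_u$ and $f_v$. The result is a matrix $\widehat K_e$. Its rows are indexed by the remaining indices of the first replicas, and its columns by those of the second. We write $\|\cdot\|_*$ for the sum of the singular values.

**LEMMA 3.1.** *Let $M$ be a matching whose edges carry arbitrary kernels $K_e$, and let every other edge carry $I$ or $J$. Then the bracket has absolute value at most $\prod_{e\in M}\|\widehat K_e\|_*$.*

*Proof.* Expand each $\widehat K_e$ by its singular value decomposition. It suffices to bound the sum by 1 when each $\widehat K_e$ is replaced by an outer product of two unit arrays. These act as the two replicas of a merged vertex.

Take absolute values and use $0\le J\le P$, which holds entrywise. The kernel $I$ identifies indices of the two replicas of one vertex. The kernel $P$ identifies indices at two vertices, and these remain distinct after merging because $G$ is simple. So every index occurs in exactly two unit arrays, and (2) applies. ∎

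### 3.2 The Effect of a Single Predicate

The next lemma says that a predicate either shrinks the doubled sum or has almost no effect on it. Both effects are linear in the same quantity, which is what will make our bounds independent of $n$.

**LEMMA 3.2.** *For every edge $e$ there is a number $b_e\ge0$ such that*
$$\|\widehat J_e\|_*\le1-b_e/3,\qquad \|\widehat J_e-\widehat I_e\|_*\le20\,b_e .$$

*Proof.* Let $e=uv$. Write $f_u,f_v$ as matrices $A_u,A_v$ whose columns are indexed by the values of $e$. Let $z_i$ be the tensor product of their $i$th columns, and let $z=\sum_iz_i$. Then
$$\widehat I_e=A_uA_u^T\otimes A_vA_v^T,\qquad \widehat P_e=zz^T,\qquad \widehat D_e=\sum_iz_iz_i^T .$$
By Cauchy–Schwarz, $\sum_i\|z_i\|\le1$. Set
$$q=1-\|z\|^2,\qquad d=\sum_i\|z_i\|^2=\|\widehat D_e\|_*,\qquad b_e=q+\lambda d .$$

For $\lambda=0$, the first claim holds because $\|\widehat J_e\|_*=1-q$. For $\lambda=1$, we have both
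$$\|\widehat J_e\|_*\le\sum_{i\ne j}\|z_i\|\|z_j\|\le1-d\qquad\text{and}\qquad\|\widehat J_e\|_*\le1-q+d .$$
Averaging these with weights $2/3$ and $1/3$ gives the first claim.

For the second claim, note that $z$ lists the entries of $A_uA_v^T$, and that $\|A_uA_v^T\|_*\le1$. Let $\sigma$ be the top singular value of this matrix, with unit singular vectors $p_u,p_v$. Then $1-q=\|z\|^2\le\sigma$, and the other singular values sum to at most $1-\sigma\le q$. With $p=p_u\otimes p_v$, it follows that $\|z-p\|\le2q$, and so
$$\|zz^T-pp^T\|_*\le4q .$$

Put $\alpha_u=A_u^Tp_u$ and $\alpha_v=A_v^Tp_v$. These vectors have norm at most 1 and inner product $\sigma$. Hence $1-\|\alpha_u\|^2\le2q$ and $\|\alpha_u-\alpha_v\|^2\le2q$.

Write $A_u=p_u\alpha_u^T+A'$. Then $\|A'\|^2=1-\|\alpha_u\|^2\le2q$, and
$$A'\alpha_v=A_uA_v^Tp_v-\sigma p_u=0 .$$
Thus $\|A'\alpha_u\|=\|A'(\alpha_u-\alpha_v)\|\le2q$. Each of the four terms in
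$$A_uA_u^T-p_up_u^T=(\|\alpha_u\|^2-1)p_up_u^T+A'\alpha_up_u^T+p_u(A'\alpha_u)^T+A'A'^T$$
therefore has $\|\cdot\|_*$ at most $2q$. The same argument applies to $v$, so $\|\widehat I_e-pp^T\|_*\le16q$. Altogether, $\|\widehat J_e-\widehat I_e\|_*\le20q+\lambda d\le20b_e$. ∎

### 3.3 An Expansion over Matchings

Fix an order on the edges. For a matching $M$, let $B(M)$ be the set of edges that share a vertex with an earlier edge belonging to $M$. Define
$$t(M)=\Big\langle\prod_{e\in M}(J_e-I_e)\prod_{e\in B(M)}J_e\Big\rangle .$$
This is a signed sum of values $W(F)$ with $|F|\le2\Delta|M|$. The terms $t(M)$ group inclusion–exclusion by greedy matchings, much as Penrose's identity [13] groups subgraphs by spanning trees.

**Example 2:** On a chain with edges $1,2,3$, the matchings $\emptyset,\{1\},\{2\},\{3\},\{1,3\}$ give the terms
$$1,\quad W_{12}-W_2,\quad W_{23}-W_3,\quad W_3-1,\quad W_{123}-W_{12}-W_{23}+W_2 .$$
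They sum to $W_{123}$.

For $0<\epsilon\le1/2$, we use the following parameters from now on.

| Symbol | Definition |
|---|---|
| $\mu$ | $120\,\Delta\ln(2\kappa)$ |
| $m$ | least integer $m\ge\mu$ with $\sum_{j>m}\mu^j/j!\le\epsilon/(8\kappa)$ |
| $L$ | $2\Delta m$ |

*Table 1: Parameters. None depends on $n$.*

Since $\mu^j/j!\le(e\mu/j)^j$, we have $m=O(\Delta\log2\kappa+\log(1/\epsilon))$. For fixed $\Delta$ and $\kappa$, the same inequality gives $m=O(\log(1/\epsilon)/\log\log(1/\epsilon))$ as $\epsilon\to0$.

**THEOREM 3.1.** *Let $G$ be simple with degrees at most $\Delta$, and suppose that $W(E)\ge1/(2\kappa)$. Then, with sums ranging over matchings,*
$$\sum_M|t(M)|\le e^\mu\qquad\text{and}\qquad\Big|W(E)-\sum_{|M|\le m}t(M)\Big|\le\frac{\epsilon}{8\kappa}.$$
*In particular, under (1), $Q^2$ is within relative error $\epsilon$ of a data-independent linear combination of self-join sizes of partial joins with at most $L$ predicates.*

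*Proof.* Writing $J=I+(J-I)$ gives
$$W(E)=\sum_{F\subseteq E}\Big\langle\prod_{e\in F}(J_e-I_e)\Big\rangle .$$
Scan $F$ in order, keeping each edge that is disjoint from those already kept. The outcome is $M$ exactly when $M\subseteq F\subseteq M\cup B(M)$. Summing over these $F$ restores the kernel $J$ on $B(M)$. Hence $W(E)=\sum_Mt(M)$.

For any matching $M$, Lemmas 3.1 and 3.2 give
$$\frac1{2\kappa}\le W(E)\le\prod_{e\in M}(1-b_e/3),$$
so $\sum_{e\in M}b_e\le3\ln(2\kappa)$. The edges can be split into at most $2\Delta$ matchings. Therefore $\sum_e20b_e\le\mu$.

The same lemmas give $|t(M)|\le\prod_{e\in M}20b_e$. It follows that $\sum_{|M|=j}|t(M)|\le\mu^j/j!$, which proves both inequalities. The last statement is the case $\lambda=0$. ∎

## 4. DECODING THE SKETCH

### 4.1 Local Moments

We now show that the sketch reveals the terms of this expansion. For the original sketch, take $\lambda=1$ and $c=2$, and define
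$$N(H)=\Big\langle\prod_{e\in H}(I_e+cJ_e)\Big\rangle .$$
Lemma 3.1 with $M=\emptyset$ gives $|W(F)|\le1$, so $|N(H)|\le3^{|H|}$. For a vertex $v$, and for a connected edge set $H$ with vertex set $V(H)$, define the statistics
$$T_v=X_v^2,\qquad T_H=\prod_{v\in V(H)}X_v^2 .$$

**LEMMA 4.1.** *Suppose that $G$ has no cycle of length at most $L+1$, and that $|H|\le L$. Then $\mathbb ET_v=1$ and $\mathbb ET_H=N(H)$. Both statistics have second moment $2^{O(\Delta L)}$.*

*Proof.* Pairwise independence gives $\mathbb ET_v=1$. By the assumption on cycles, $H$ is a tree and contains every edge of $G$ inside $V(H)$.

Expand $\mathbb ET_H$. An edge leaving $V(H)$ contributes $[i=i']$, as the kernel $I$ requires. An edge of $H$ contributes
$$\mathbb E\,\xi_i\xi_{i'}\xi_j\xi_{j'}=I+P+P'-2D,\qquad P'=[i=j'][i'=j].$$
Consider a term with $P'$ on an edge $e$. Exchange the two replicas at every vertex on one side of the tree $H-e$. This changes $P'$ to $P$ on $e$ and preserves all other kernels. Each edge of $H$ thus contributes $I+2P-2D=I+2J$.

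The polynomial $T_H^2$ has degree at most eight in each family, so we may compute its mean with fully independent signs. By (2),
$$\mathbb ET_H^2\le\prod_{v\in V(H)}(\mathbb E|X_v|^8)^{1/2}.$$
For bounded, independent, centered $\xi_i$, Khintchine's inequality gives $\|\sum_ia_i\xi_i\|_{L^8}=O(\|a\|)$. Applying it to one edge at a time, together with Minkowski's inequality, gives $\|X_v\|_{L^8}\le2^{O(\Delta)}$. This bounds both second moments. ∎

For a single edge, the identity $\mathbb ET_H=N(H)$ is the variance formula in [5, Equation (1)]. Our decoder uses the moments that determine the variances of small sub-queries to compute the answer to the large one.

### 4.2 Answering COUNT Queries

Estimating each $t(M)$ separately would accumulate as many as $n^m$ errors. We first factor these terms into only $O(n)$ distinct pieces.

The distance between two edges is the least distance between their endpoints. Call two edges **close** if their distance is at most 2. A **cluster** is a nonempty matching with at most $m$ edges that is connected under closeness.

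Every matching $M$ with $|M|\le m$ splits into maximal clusters $C$. Their edge sets $F_C=C\cup B(C)$ are vertex-disjoint, so $t(M)=\prod_Ct(C)$. The truncated sum in Theorem 3.1 is therefore $\Phi(t)$, where $\Phi$ is the multilinear polynomial
$$\Phi(\tau)=\sum_{|M|\le m}\ \prod_{C\text{ a maximal cluster of }M}\tau_C .$$

Let $K=I+cJ$. Substitute $J=(K-I)/c$ and $J-I=(K-(1+c)I)/c$ into $t(C)$. This gives
$$t(C)=\sum_{H\subseteq F_C}a_{C,H}N(H),\qquad a_{C,H}=c^{-|F_C|}(-1)^{|F_C\setminus H|}(1+c)^{|C\setminus H|}.$$
For $c\in\{1,2\}$ we have $\sum_H|a_{C,H}|\le3^L$. Define the rational function
$$g_C(y)=\sum_{H\subseteq F_C}a_{C,H}\prod_{H'\text{ a component of }H}\frac{y_{H'}}{\prod_{v\in V(H')}y_v}.$$
It has $2^{O(L)}$ arguments, one for each statistic $T_v$ or $T_{H'}$ within $F_C$. At the vector $y^*$ of their expectations, $g_C(y^*)=t(C)$.

The decoder divides the copies into batches of size $s_0$ and proceeds as follows.

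1. Color the clusters so that two clusters containing edges at distance at most 3 have different colors. Give each color its own batch.
2. For each cluster $C$, average its statistics over its batch to obtain $\hat y$. Let $\hat t_C$ be $g_C(\hat y)$ clipped to $[-\Gamma,\Gamma]$, where $\Gamma=48^L$. If a denominator vanishes, let $\hat t_C=0$.
3. Properly color $V$ with $\Delta+1$ colors, and give each color a further batch. Let $\widehat{\mathrm{SJ}}_v$ be the average of $T_v$ over the batch of $v$.
4. Return $\widehat Q=\big(\max\{0,\Phi(\hat t)\}\prod_v\widehat{\mathrm{SJ}}_v\big)^{1/2}$.

Scaling an array by a positive number leaves every $\hat t_C$ unchanged and scales $\widehat Q$ by that number. So the decoder does not need the normalization used in the analysis.

A linear number of copies will suffice because the bias of $\hat t_C$, like its variance, is of order $1/s_0$.

**LEMMA 4.2.** *Under the assumption on $G$ in Lemma 4.1, there is $\beta=2^{O(\Delta L)}/s_0$ such that every cluster satisfies $|\mathbb E\hat t_C-t(C)|\le\beta$ and $\mathrm{Var}(\hat t_C)\le\beta$.*

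*Proof.* Consider the complex polydisc of radius $1/2$ about $y^*$. On it, the numerators in each term of $g_C$ have product at most $4^L$ in modulus. There are at most $2L$ denominators, each of modulus at least $1/2$. So $g_C$ is holomorphic there and bounded by $3^L4^L4^L=\Gamma$.

Let $\rho=\|\hat y-y^*\|_\infty$. Summing the variances of the coordinates gives $\mathbb E\rho^2\le2^{O(\Delta L)}/s_0$. Let $\Lambda=\nabla g_C(y^*)\cdot(\hat y-y^*)$, which has mean zero. By Cauchy's estimate along the line through $y^*$ and $\hat y$, the Taylor term of degree $j$ has modulus at most $\Gamma(2\rho)^j$. In particular, $|\Lambda|\le2\Gamma\rho$.

We claim that
$$|\hat t_C-t(C)|\le8\Gamma\rho,\qquad|\hat t_C-t(C)-\Lambda|\le40\Gamma\rho^2 .$$
If $\rho\le1/4$, no clipping occurs, and both bounds follow by summing the Taylor series. If $\rho>1/4$, both follow from $|\hat t_C-t(C)|\le2\Gamma$. The first bound controls the variance and the second controls the bias. ∎

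**THEOREM 4.1.** *Let $0<\epsilon,\delta\le1/2$. Let $G$ have degrees at most $\Delta$ and be acyclic or, more generally, have no cycle of length at most $L+1$. Suppose that the arrays are nonnegative, that (1) holds, and that the join is $(n/\epsilon)$-spread. Then $Q$ can be estimated within relative error $\epsilon$, with probability at least $1-\delta$, from*
$$s=2^{O(\Delta^2m)}\cdot\frac{n}{\epsilon^2}\log\frac1\delta \tag{5}$$
*copies of the $\pm1$ sketch with eight-wise independent families.*

For fixed $\Delta$, the bound (5) is linear in $n$ and polynomial in $\kappa/\epsilon$. For fixed $\Delta$, $\kappa$ and $\delta$, it is $n\,\epsilon^{-2-o(1)}$. For fixed parameters, the decoder uses a number of arithmetic operations polynomial in $n$.

*Proof.* At most $2\Delta^{d+1}$ edges lie within distance $d$ of a given edge. A cluster can be traversed from any of its edges by a walk of $2m$ steps between close edges. So each edge lies in at most $(2\Delta^3)^{2m}$ clusters, and the total number of clusters is $R\le n(2\Delta^3)^{2m}$. Greedy coloring in Step 1 uses at most $1+2m\Delta^4(2\Delta^3)^{2m}=2^{O(\Delta m)}$ colors.

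The estimate $\hat t_C$ depends only on the signs, in its own batch, of edges touching $V(F_C)$. For two clusters of the same color, these sets of edges are disjoint. Hence all the $\hat t_C$ are mutually independent.

For a set $\mathcal A$ of clusters, the mixed derivative $\partial_{\mathcal A}\Phi(t)$ is a sum of values $t(M)$ over distinct matchings. By (4), $W(E)\ge(1-\epsilon)Q^2\ge1/(2\kappa)$. Theorem 3.1 therefore gives $|\partial_{\mathcal A}\Phi(t)|\le e^\mu$ for all $\mathcal A$.

Let $\tau=\mathbb E\hat t$. Expanding the multilinear polynomial about $t$ and using Lemma 4.2, we obtain
$$|\Phi(\tau)-\Phi(t)|\le e^\mu(e^{R\beta}-1),\qquad|\partial_{\mathcal A}\Phi(\tau)|\le e^{\mu+R\beta}.$$
By independence, $\mathbb E\Phi(\hat t)=\Phi(\tau)$ and
$$\mathrm{Var}\,\Phi(\hat t)=\sum_{\mathcal A\ne\emptyset}\big(\partial_{\mathcal A}\Phi(\tau)\big)^2\prod_{C\in\mathcal A}\mathrm{Var}(\hat t_C)\le e^{2\mu+2R\beta}(e^{R\beta}-1).$$
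Thus $\mathbb E(\Phi(\hat t)-\Phi(t))^2=O(e^{2\mu}R\beta)$ whenever $R\beta\le1$.

The estimates $\widehat{\mathrm{SJ}}_v$ are also independent, and each has mean 1. Their product has variance at most $(1+2^{O(\Delta)}/s_0)^{n+1}-1$.

Since $e^{2\mu}\kappa^2=2^{O(m)}$, we can choose $s_0=2^{O(\Delta L)}n/\epsilon^2$ so that, with probability at least $3/4$, both
$$|\Phi(\hat t)-\Phi(t)|\le\frac\epsilon{8\kappa}\qquad\text{and}\qquad\Big|\prod_v\widehat{\mathrm{SJ}}_v-1\Big|\le\frac\epsilon8$$
hold. On this event, (4) and Theorem 3.1 give
$$(1-\epsilon)^2\le\Big(1-\frac{5\epsilon}4\Big)\Big(1-\frac\epsilon8\Big)\le\frac{\widehat Q^2}{Q^2}\le\Big(1+\frac\epsilon4\Big)\Big(1+\frac\epsilon8\Big)\le(1+\epsilon)^2 .$$
Taking the median of $O(\log(1/\delta))$ independent runs gives (5). ∎

### 4.3 Removing the Spread and Acyclicity Conditions

The spread condition was used only to discard $D$, and the condition on cycles only to compute $\mathbb ET_H$. Both can be removed by changing the signs. Each copy still has one counter per relation.

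**Three-Valued Signs.** Let $\xi$ be $0$ with probability $2/3$ and $\pm\sqrt3$ with probability $1/6$ each. This is the distribution used by Achlioptas [1] for random projections.

**Complex Signs with Random Cuts.** Let $\xi$ be $0$ with probability $1/2$ and otherwise uniform on $\{\pm1\pm\sqrt{-1}\}$. In each copy, a fair coin declares each edge $uv$ *linked* or *cut*. Relation $u$ uses a family $\xi$. Relation $v$ uses the conjugate family $\bar\xi$ if the edge is linked, and an independent family if it is cut.

**THEOREM 4.2.** *Let the arrays be arbitrary real arrays satisfying (1), and let $G$ have degrees at most $\Delta$. The number of copies in (5), with eight-wise independent families, suffices to estimate $|Q|$ within relative error $\epsilon$ with probability at least $1-\delta$:*

*(a) with three-valued signs, if $G$ is acyclic;*

*(b) with complex signs and random cuts, for every simple $G$.*

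*Proof.* Take $\lambda=0$. Then $W(E)=Q^2$, so we do not need (4), which was the only use of nonnegativity. It remains to replace Lemma 4.1.

In (a), $\mathbb E\xi^2=1$ and $\mathbb E\xi^4=3$. The fourth-moment kernel is therefore $I+P+P'$, and the proof of the lemma applies with $c=2$.

In (b), $\mathbb E|\xi|^2=1$ and $\mathbb E|\xi|^4=2$, and the distribution is invariant under multiplication by $\sqrt{-1}$. In a product of terms $|X_v|^2$, a linked edge therefore contributes $\mathbb E\,\xi_i\bar\xi_{i'}\bar\xi_j\xi_{j'}=I+P$. A cut edge contributes $I$.

Let $k$ be the number of edges of $G$ inside $V(H)$. Use $T_v=|X_v|^2$ and
$$T_H=2^k\,[\text{the linked edges inside }V(H)\text{ are exactly }H]\prod_{v\in V(H)}|X_v|^2 .$$
Then $\mathbb ET_H=N(H)$ with $c=1$. Since $k\le\Delta(L+1)$, the second moment remains $2^{O(\Delta L)}$. The statistic depends only on the randomness of edges touching $V(H)$. The rest of Section 4.2 applies unchanged. ∎

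## 5. LOWER BOUNDS FOR ALL DECODERS

We return to $\pm1$ signs. In this section they are fully independent, which is one of the cases covered by Theorem 4.1. The decoder sees all the signs and has unlimited time. It must succeed with probability at least $2/3$ on each instance.

### 5.1 Hiding the Data from the Signs

To choose a **hidden set** $U$ of even size $h$, take $h$ disjoint blocks of $b$ values and pick one value uniformly from each block. Let $\Xi$ be the $s\times hb$ matrix of the signs of these values in all copies. The set affects the counters through $Y=\Xi\mathbf 1_U$. The next lemma is a second-moment argument in the style of the leftover hash lemma.

**LEMMA 5.1.** *Suppose that $b\ge h\ge s\log_2(h+1)$. Then $(\Xi,Y)$ is within total variation distance $\sqrt{h/b}$ of $(\Xi,Y^*)$, where $Y^*$ consists of $s$ independent copies of $S_h$ and is independent of $\Xi$.*

*Proof.* Let $\psi_i$ be the $i$th elementary symmetric polynomial of $h$ signs, divided by $\binom hi^{1/2}$. The functions $\psi_0,\dots,\psi_h$ form an orthonormal basis for functions of $S_h$. So if two sums $S,S'$ of $h$ signs share exactly $j$ terms, then
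$$\theta_j:=\sum_y\frac{\Pr[S=S'=y]}{\Pr[S=y]}=\sum_i\mathbb E\,\psi_i(S)\psi_i(S')=\sum_{i\le j}\frac{\binom ji}{\binom hi}=\frac{h+1}{h+1-j}.$$
The function $\log\theta_j$ is convex in $j$. Hence $\theta_j\le(h+1)^{j/h}$ and $\theta_j^s\le2^j$.

Let $U'$ be an independent hidden set. The $\chi^2$ divergence of $(\Xi,Y)$ from $(\Xi,Y^*)$ satisfies
$$1+\chi^2=\sum_y\frac{\mathbb E\,\Pr[Y=y\mid\Xi]^2}{\Pr[Y=y]}=\mathbb E\,\theta_{|U\cap U'|}^{\,s}\le\mathbb E\,2^{|U\cap U'|}=(1+1/b)^h .$$
Thus $\chi^2\le2h/b$. The lemma follows from $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. ∎

Each construction below gives two random instances that a successful decoder must distinguish. The decoder's two views must then have total variation distance at least $1/3$.

Each instance uses at most $2n$ hidden sets, on disjoint collections of signs. We choose their sizes large enough for Lemma 5.1 and for the desired spread, and we take $b$ to be $(40n)^2$ times the largest size. Replacing every $Y$ by $Y^*$ then changes each view by at most $1/20$. We call the result the **ideal model**. In it, the copies are independent, and the two views must have distance at least $1/5$.

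For fixed $\Delta$, all domains have size polynomial in $n$, $s$, $\gamma$ and $1/\epsilon$.

### 5.2 COUNT Queries

**THEOREM 5.1.** *Let $0<\epsilon\le1/4$ and $\gamma\geq1$. With fully independent $\pm1$ signs and sufficiently large domains, every decoder with relative error $\epsilon$ needs:*

*(a) $\Omega(n/\epsilon^2)$ copies on every join graph, even for $\gamma$-spread joins with $\kappa=1$;*

*(b) $\Omega((\pi/2)^{\Delta/2})$ copies on the star with $\Delta$ leaves, even for $\gamma$-spread joins with $\kappa=2$;*

*(c) $\Omega(2^{n/2})$ copies, for each odd $n\geq3$, on a tree with degrees at most 3 and with $\kappa=5$, if no spread is assumed.*

*Proof.* (a) Give each edge a hidden set $U_e$ of size $h$, and let $f_v$ be the indicator of $\prod_{e\ni v}U_e$. Then $Q=h^n$, $\kappa=1$ and $X_v=\prod_{e\ni v}Y_e$.

Let $k=\lfloor n/(4\epsilon)\rfloor$ and take $h$ divisible by $2k$. The second instance uses sets of size $h'=h(1+1/k)$, on the same domains. The ratio of the answers is at least $1+4\epsilon>(1+\epsilon)/(1-\epsilon)$.

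Let $p=(h'-h)/2$. Under the density $\prod_{l\le p}(1-\xi_{2l-1}\xi_{2l})$, the first $p$ pairs among $h'$ signs cancel, so their total is distributed as $S_h$. Expanding in the basis $\psi_i$ for $S_{h'}$ gives
$$\chi^2(S_h\,\|\,S_{h'})=\sum_{i=1}^p\frac{\binom pi^2}{\binom{h'}{2i}}\le\sum_{i\ge1}\Big(\frac{2p}{h'}\Big)^{2i}\le\frac1{k^2},$$
where we used $\binom{h'}{2i}\ge\binom{h'/2}i^2$.

In the ideal model, the counters are functions of $ns$ independent sums. Relative entropy is at most $\chi^2$ and is additive. By Pinsker's inequality, the two views have distance at most $\sqrt{ns/(2k^2)}$. Hence $s=\Omega(k^2/n)=\Omega(n/\epsilon^2)$.

(b) Each leaf holds the values $1,\dots,h$, with $h$ even. The center holds $\alpha$ copies of each tuple in $\{1,\dots,h\}^\Delta$, where $\alpha=1$ in one instance and $\alpha=2$ in the other. It also holds $\ell=h^\Delta$ tuples $(u,*,\dots,*)$ that join with nothing. Here $u$ ranges over a hidden set of fresh values, and $*$ is another fresh value. Then $Q=\alpha\ell$ and $\prod_v\mathrm{SJ}_v=(\alpha^2+1)\ell^2\le2Q^2$.

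In the ideal model, the leaf counters $Y_1,\dots,Y_\Delta$ are independent copies of $S_h$. The center counter is $\alpha\prod_jY_j+S_\ell$, with $S_\ell$ independent of the signs. By (3), the distance for one copy is at most
$$\frac{\mathbb E|\prod_jY_j|}{2\sqrt\ell}\le\frac12\Big(\frac2\pi\Big)^{\Delta/2}.$$
The distance for $s$ copies is at most $s$ times this.

(c) Take a path $v_1,\dots,v_k$ and attach a leaf to each $v_i$, so that $n=2k-1$. Give each path edge $v_iv_{i+1}$ a hidden set, with sum $Y_i$. Each leaf edge has domain $\{1,2\}$. The array of $v_i$ is the tensor product of the indicators of its hidden sets with a vector $a_i$ on its leaf edge.

For $i\ge2$, both $a_i$ and the leaf equal $(1,1)$. The first leaf is $(1,0)$. Finally, $a_1=(2,1)$ in one instance and $a_1=(1,2)$ in the other. The answers differ by a factor of 2, and both instances satisfy (1) with $\kappa=5$.

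Fix the signs of one copy in the ideal model. Since $|2\xi_1+\xi_2|=|\xi_1+2\xi_2|$, changing the instance at most negates $X_{v_1}$. Suppose that the two signs on the leaf edge of some $v_i$ with $i\ge2$ are opposite. Then $X_{v_i}=0$. Negating $Y_1,\dots,Y_{i-1}$ preserves their distribution, negates $X_{v_1}$, and fixes every other counter. The two instances therefore give the same conditional distribution.

Such an $i$ exists with probability $1-2^{-(k-1)}$. So the two views have distance at most $s\,2^{-(k-1)}$. ∎

Part (c) and Theorem 4.2(a) separate two choices of signs. Among real distributions with mean zero and variance one, $\pm1$ has the smallest fourth moment, which makes it the natural choice for the product estimator. Yet with the best decoder, it can require exponentially many copies on queries where three-valued signs require $O(n)$.

### 5.3 SUM Queries

Theorem 4.1 covers SUM queries over nonnegative values. Our decoder sees only squared counters, so it cannot find the sign of a general SUM. No decoder can do so with polynomially many copies.

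**THEOREM 5.2.** *Consider chain queries with $n\geq2$ joins and $\kappa=3$, in which the join is $\gamma$-spread and the summed attribute is an unknown constant $\sigma\in\{-1,+1\}$. For every $\gamma$, with fully independent $\pm1$ signs and sufficiently large domains, determining $\sigma$ requires $2^{\Omega(\sqrt n)}$ copies.*

*Proof.* Start with the instance of Theorem 5.1(a) on a chain $v_0,\dots,v_n$, with $h$ divisible by $2n$. Multiply $f_{v_0}$ by $\sigma$. Add $\ell=h^2/n$ hidden non-joining tuples to each interior relation, as in part (b). Then $\prod_v\mathrm{SJ}_v/Q^2=(1+1/n)^{n-1}<3$. In the ideal model,
$$X_0=\sigma Y_1,\qquad X_i=Y_iY_{i+1}+Z_i\quad(0<i<n),\qquad X_n=Y_n,$$
where the $Y_i$ are copies of $S_h$, the $Z_i$ are copies of $S_\ell$, and all are independent.

Condition on all the $|Y_i|$, and let $a_i=|Y_iY_{i+1}|$. By (3), the distributions of $a_i+Z_i$ and $-a_i+Z_i$ have a common part of mass at least $1-a_i/\sqrt\ell$. Generate $X_i$ by first tossing a coin that decides whether to draw from this common part. If so, call $i$ *erased*. These coins are independent of the signs of the $Y_j$.

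If $i$ is erased, negating $\sigma,Y_1,\dots,Y_i$ leaves the conditional distribution of all counters unchanged. The copy then carries no information about $\sigma$.

Chebyshev's inequality gives $\Pr[|S_h|\le2\sqrt h]\ge3/4$. By unimodality, $\Pr[|S_h|\le\sqrt h/(4\sqrt n)]=\Omega(1/\sqrt n)$. So $a_i\le\sqrt\ell/2$ with probability $\Omega(1/\sqrt n)$, and $i$ is erased with probability of the same order. Erasures at odd $i$ are independent. The distance between the two views is therefore at most $s\,e^{-\Omega(\sqrt n)}$. ∎

For fixed $\epsilon$ and $\gamma\ge n/\epsilon$, Theorem 4.1 recovers $|Q|$ on these same instances from $O(n)$ copies.

## 6. CONCLUSIONS

We asked how much the original multi-join sketch knows about its query. For sufficiently spread acyclic joins with fixed $\Delta$, $\kappa$ and $\epsilon\le1/4$, the best decoder needs $\Theta(n)$ copies with fully independent signs, and eight-wise independence is enough for the upper bound. On these queries, the exponential cost in the number of joins comes from the product estimator. An exponential cost in the number of joins per relation belongs to the synopsis itself.

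Two questions remain open. For fixed $\kappa\ge2$ and $\epsilon$, our bounds place the dependence on $\Delta$ between $2^{\Omega(\Delta)}$ and $2^{O(\Delta^3)}$. We also do not know whether linearly many copies with unmodified $\pm1$ signs suffice for spread joins with short cycles.
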